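\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\vK}{{\bm{\mathcal{K}}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\begin{document}
\title[Adaptive Control in Maneuver Spaces: A Direct Proof]{Nonparametric Adaptive Control in Maneuver Spaces:\\ A Direct Proof of the Complexity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the complexity bound of Wang et al.\ for model reference adaptive control with $N$ kernel centers on a compact, smooth, $\ell$-dimensional submanifold $\calM\subset\RR^n$. The kernel is diagonal. Either it is of class $C^{2\bar s}$ on $\calM\times\calM$, or it generates the Sobolev space of order $s>n/2$ and $\bar s=s-(n-\ell)/2$. The matched uncertainty is the kernel integral of an $L^2$ density on $\calM$. Under the usual matching and sign conditions, a suitably sized deadzone controller with quasiuniform centers attains the ultimate tracking error $\epsilon$ with
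\[
N\sim \epsilon^{-\ell/\bar s}.
\]
The proof uses no trace theorem, many zeros theorem, extension operator, or Sobolev space on $\calM$. An example shows that the original statement needs two amendments, both adopted here: the regularity condition on the uncertainty must be retained, and the deadzone must be sized by the square of the approximation error.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation}
An adaptive controller whose kernel centers fill a region of $\RR^n$ needs a number of centers that grows exponentially with $n$. Wang, Niu, Moon, Willebeek-LeMair, Kurdila, L'Afflitto, and Stilwell \cite{wang} place the centers on a low-dimensional manifold $\calM$ instead. They take the uncertainty from the \textit{maneuver space} $\vK_\calM$, the vector-valued reproducing kernel Hilbert space (vRKHS) generated by $\calM$. Their main result, \cite[Corollary 3]{wang}, is a complexity bound governed by the dimension of $\calM$.

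Their proof passes to a space of restrictions, imports one interpolation theorem for each of two classes of kernels, and extends the estimates back to $\RR^n$. We replace this route by two short lemmas, both proved in full.

\subsection{The Problem Statement}
The plant and the reference system are
\begin{align}
\dot x&=Ax+B\Lambda\bigl(u+\Theta^T\Phi(x)+f(x)\bigr),\label{eq:plant}\\
\dot x_r&=A_rx_r+B_rr(t),\label{eq:ref}
\end{align}
with state $x\in\RR^n$, control $u\in\RR^m$, and functional uncertainty $f$. The controller estimates $f$ using a scalar kernel $k$ and $N$ centers that have fill distance $h$ in $\calM$. We call $f\in\vK_\calM$ \textit{regular} if
\begin{equation}
f=Lv\triangleq\int_\calM k(\cdot,\eta)v(\eta)\,\mu(d\eta)
\quad\text{for some } v\in L^2(\calM,\RR^m),\label{eq:regular}
\end{equation}
where $\mu$ is the volume measure. For regular $f$, the kernels of Section \ref{sec:kernels}, and the controller of Section \ref{sec:control}, the goal is to prove
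\[
\limsup_{t\to\infty}|x(t)-x_r(t)|\lesssim h^{\bar s},
\]
and to deduce the scaling $N\sim\epsilon^{-\ell/\bar s}$ for quasiuniform centers.

\subsection{The Theoretical Contributions}
The main result is Corollary \ref{cor:main}. It covers both kernel classes of \cite{wang}, including fractional Sobolev orders, with the same learning laws and the same exponents. There are three simplifications.
\begin{enumerate}
\item One local sampling rule, Lemma \ref{lem:rule}, serves both classes. For smooth kernels it suffices to apply the rule to its own Riesz representer.
\item For Sobolev kernels we split a function once, at frequency $1/h$, and apply Lemma \ref{lem:max} to the two parts. The exponent $2\bar s=2s-n+\ell$ arises from three factors: $h^{2s}$ from smoothness, $h^{-n}$ from the Cauchy--Schwarz inequality, and $h^\ell$ from the volume of a ball in $\calM$.
\item The four learning laws are treated as one. Since the approximation bound holds on all of $\RR^n$, the trajectory need not first be confined to a ball, and the initial data are arbitrary.
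\end{enumerate}

Read literally, \cite[Corollary 3]{wang} is false, so we specify how our statement differs from it.
\begin{enumerate}
\item[(a)] The corollary is worded for all $f\in\vK_\calM$, but the estimates behind it, \cite[Theorems 2, 3, 5]{wang}, assume \eqref{eq:regular}. We keep that assumption.
\item[(b)] The deadzone acts on a quadratic form in the tracking error. We size it by the square of the approximation error, whereas \cite[Theorem 6]{wang} uses the first power.
\item[(c)] We state the positivity conditions on $\Lambda$ and on the deadzone function that the Lyapunov argument of \cite{wang} uses tacitly.
\item[(d)] The two-sided relation $\sim h^{\bar s}$ is proved for the worst case over commands and initial data. An individual trajectory may do better.
\end{enumerate}
The appendix shows that the rate can fail if either (a) or (b) is omitted.

\subsection{Relevant Research and Literature}
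Several ingredients are classical. Theorem \ref{th:dual} is Schaback's doubling argument \cite{schaback}, which is also used in \cite{wang}; see \cite{karvonen} for a general theory. Lemma \ref{lem:rule} is local polynomial reproduction \cite[Chapter 3]{wendland}, obtained by the norming set method of Jetter, St\"ockler, and Ward \cite{jetter}. Deadzones go back at least to Peterson and Narendra \cite{peterson}. The Lyapunov argument for Theorem \ref{th:loop} is a condensed form of that of Boffi, Tu, and Slotine \cite[Theorem 6.4]{boffi}, on which \cite{wang} is based. The existing approaches differ mainly in how they bound a function that vanishes at the centers.

\subsection{Methods Based on Traces and Sampling Inequalities}
Fuselier and Wright \cite{fuselier} identify the restricted native space by the trace theorem for fractional Sobolev spaces. They then localize with a partition of unity and apply, in each chart, the scattered zeros inequality of Narcowich, Ward, and Wendland \cite{nww}. This is the result imported in \cite{wang}. The later treatments \cite{krieg,fischer} also transfer a Euclidean sampling theorem through charts. These works bound many norms of the error. The control problem needs only the $L^2(\calM)$ norm, and that is the only case we reprove.

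\subsection{Methods Based on Analysis in the Ambient Space}
The work closest in approach is that of Hangelbroek, Rieger, and Wright \cite[Section 4]{hrw}, which builds on DeVore and Ron \cite{devore}. They approximate potentials such as \eqref{eq:regular} on $\RR^n$, for Mat\'ern kernels and surface splines, under the volume bound that we also use. They work in Besov spaces and assume local reproduction of \textit{ambient} polynomials, which they have established for algebraic manifolds. We reproduce polynomials in a chart, which is possible on every smooth manifold, and we need no dyadic decomposition.

Local maximal functions and the reduction to bandlimited functions are familiar in sampling theory \cite{feichtinger,jaming}. In particular, Lemma \ref{lem:max} is a scaled version, integrated over $\calM$, of the embedding of a Sobolev space in a Wiener amalgam space.

\section{Background}

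\subsection{Symbols and Notation}
The Euclidean norm is $|\cdot|$, and $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$ is the Fourier transform. In Section \ref{sec:control} a hat denotes an online estimate instead. We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of the centers, the points, and the functions being estimated. The relation $a\sim b$ means $a\lesssim b\lesssim a$.

\subsection{Point Sets and Distances}
Throughout, $\calM\subset\RR^n$ is a compact, connected, smooth embedded submanifold without boundary, of dimension $\ell\ge1$. It carries the induced metric; any other smooth metric changes only constants. We write $d_\calM$ for geodesic distance, $B_\rho(\eta)$ for a closed geodesic ball, and $D_\rho\triangleq\{y\in\RR^\ell:|y|\le\rho\}$. Note that $|\xi-\eta|\le d_\calM(\xi,\eta)$.

By compactness there is $\rho_0>0$ such that the normal coordinate maps $\phi_\eta=\exp_\eta:D_{\rho_0}\to\calM$ have the following properties. They map $D_\rho$ bijectively onto $B_\rho(\eta)$ for $\rho\le\rho_0$. They satisfy $|y-y'|\le2d_\calM(\phi_\eta(y),\phi_\eta(y'))$. Their derivatives of each order are bounded uniformly in $\eta$. Also, $\calM$ is a finite union of Lipschitz graphs, so
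\begin{equation}
\mu\{\eta\in\calM:|\eta-y|\le\rho\}\lesssim\rho^\ell
\qquad\text{for all } y\in\RR^n,\ \rho>0.\label{eq:volume}
\end{equation}

The fill distance of the centers $\Xi_N=\{\xi_1,\ldots,\xi_N\}\subset\calM$ is
\[
h\triangleq\max_{\eta\in\calM}\min_i d_\calM(\eta,\xi_i).
\]
A family of such sets is \textit{quasiuniform} if $d_\calM(\xi_i,\xi_j)\gtrsim h$ for $i\ne j$. In that case the balls $B_h(\xi_i)$ cover $\calM$, and they become disjoint when shrunk by a fixed factor. Since $\mu(B_\rho(\eta))\sim\rho^\ell$ for $\rho\le\operatorname{diam}\calM$, it follows that
\begin{equation}
N\sim h^{-\ell}.\label{eq:count}
\end{equation}

\subsection{Kernels, vRKHSs, and Orthogonal Projections}\label{sec:kernels}
Let $k$ be a real, symmetric, positive definite kernel on $\RR^n$ with $k(x,x)\le\bar k^2$, and suppose each $k_x\triangleq k(\cdot,x)$ is continuous. Its RKHS is $\sK$, and $\vK\triangleq\sK^m$ is the vRKHS of the diagonal kernel $kI_m$. The reproducing property gives
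\begin{equation}
|g(x)|\le\bar k\|g\|_\vK\qquad\text{for all } g\in\vK,\ x\in\RR^n.\label{eq:eval}
\end{equation}
In particular, every $g\in\vK$ is continuous. Let $\Pi_N$ be the orthogonal projection onto $\vK_N\triangleq\operatorname{span}\{k_{\xi}y:\xi\in\Xi_N,\ y\in\RR^m\}$. A function is orthogonal to $\vK_N$ exactly when it vanishes on $\Xi_N$. The global approximation error is
\[
E_N(f)\triangleq\sup_{x\in\RR^n}|(f-\Pi_Nf)(x)|.
\]

The two classes of kernels are as follows.
\begin{enumerate}
\item[(S)] The restriction $k|_{\calM\times\calM}$ is of class $C^{2\bar s}$ for an integer $\bar s\ge1$.
\item[(F)] We have $k(x,y)=\kappa(x-y)$, where $\kappa$ is continuous and integrable and $\hat\kappa(\omega)\sim(1+|\omega|^2)^{-s}$ for a real $s>n/2$. Here $\bar s\triangleq s-(n-\ell)/2$.
\end{enumerate}
Under (F), $\|g\|_\sK^2=(2\pi)^{-n}\int|\hat g|^2/\hat\kappa$. Thus $\sK$ is the Sobolev space of order $s$ on $\RR^n$, with
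\begin{equation}
\|g\|_\sK\sim\|(1+|\omega|)^s\hat g\|_{L^2(\RR^n)};\label{eq:fourier}
\end{equation}
see \cite[Theorem 10.12, Corollary 10.13]{wendland}. The decay condition is displayed in \cite{wang} with $|\hat\kappa|^2$ in place of $\hat\kappa$, but it is used there in the form (F), which is the hypothesis of \cite{fuselier}.

\section{Global Error Bounds in Maneuver vRKHSs}
The maneuver space $\vK_\calM$ is the closed span of $\{k_\eta y:\eta\in\calM,\ y\in\RR^m\}$ in $\vK$. The integral \eqref{eq:regular} is a Bochner integral in $\vK_\calM$, and the reproducing property yields
\begin{equation}
\ip{Lv}{g}_\vK=\int_\calM v\cdot g\,d\mu\qquad\text{for all } g\in\vK.\label{eq:adjoint}
\end{equation}
An element of $\vK_\calM$ is determined by its values on $\calM$. Hence \eqref{eq:regular} is equivalent to the regularity condition of \cite{wang}, which imposes the same identity on $\calM$ only.

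\begin{theorem}\label{th:dual}
Suppose $\|g\|_{L^2(\calM)}\le\tau\|g\|_\vK$ for every $g\in\vK$ that vanishes on $\Xi_N$. Then $E_N(Lv)\le\bar k\tau\|v\|_{L^2(\calM)}$ for all $v\in L^2(\calM,\RR^m)$.
\end{theorem}
\begin{proof}
The function $g=(I-\Pi_N)Lv$ vanishes on $\Xi_N$, so \eqref{eq:adjoint} gives
\[
\|g\|_\vK^2=\ip{Lv}{g}_\vK\le\|v\|_{L^2(\calM)}\|g\|_{L^2(\calM)}\le\tau\|v\|_{L^2(\calM)}\|g\|_\vK.
\]
Thus $\|g\|_\vK\le\tau\|v\|_{L^2(\calM)}$, and \eqref{eq:eval} finishes the proof.
\end{proof}

\begin{remark}
The corresponding bounds in \cite{wang} carry an extra factor, equal to $\|f\|_\vK$, which comes from a dropped square. It should be absent, since $E_N(f)$ is homogeneous of degree one in $f$.
\end{remark}

\section{Fill Distances and Maneuver vRKHSs}
We now show that Theorem \ref{th:dual} applies with $\tau\lesssim h^{\bar s}$.

\subsection{A Local Sampling Rule}
\begin{lemma}\label{lem:rule}
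For each integer $q\ge1$ there are $c\ge1$ and $h_0\in(0,1]$ with the following property. If $h\le h_0$ and $\eta\in\calM$, there is a functional
\[
\nu_\eta g=g(\eta)-\sum_{\xi_i\in B_{ch}(\eta)}a_ig(\xi_i),\qquad \sum_i|a_i|\le2,
\]
such that
\begin{equation}
|\nu_\eta g|\lesssim h^q\max_{|\alpha|=q}\sup_{D_{ch}}|\partial^\alpha(g\circ\phi_\eta)|
\qquad\text{for all } g\in C^q(\calM).\label{eq:taylor}
\end{equation}
\end{lemma}
\begin{proof}
The polynomials $p$ of degree less than $q$ on $\RR^\ell$ form a finite dimensional space, so $\sup_{D_1}|\nabla p|\le\gamma\sup_{D_1}|p|$ for some $\gamma\ge1$. Put $c=6\gamma$ and $h_0=\min(1,\rho_0/c)$. Let $D=D_{ch}$, and let $Z\subset D$ consist of the points $y_i=\phi_\eta^{-1}(\xi_i)$ with $\xi_i\in B_{ch}(\eta)$.

Each $y\in D$ lies within $h$ of some $y'\in D_{(c-1)h}$. The point $\phi_\eta(y')$ lies within geodesic distance $h$ of a center, and this center belongs to $B_{ch}(\eta)$. Hence $y$ lies within $3h$ of $Z$. By scaling and the mean value theorem,
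\[
\sup_D|p|\le\max_Z|p|+3h\,\frac{\gamma}{ch}\sup_D|p|=\max_Z|p|+\frac12\sup_D|p|.
\]
So $p|_Z\mapsto p(0)$ is a well-defined functional of norm at most $2$ on a subspace of $\ell^\infty(Z)$. The Hahn--Banach theorem supplies weights with $\sum|a_i|\le2$ and $p(0)=\sum a_ip(y_i)$ for all $p$. Consequently $|\nu_\eta g|\le3\sup_D|g\circ\phi_\eta-p|$ for all $p$. Taking the Taylor polynomial of $g\circ\phi_\eta$ at $0$ gives \eqref{eq:taylor}.
\end{proof}

\subsection{A Bound for Local Suprema}
\begin{lemma}\label{lem:max}
Fix $s>n/2$ and $c>0$. Let $g$ be continuous on $\RR^n$ with $(1+|\omega|)^s\hat g\in L^2$, and set $g^*(\eta)\triangleq\max_{|x-\eta|\le ch}|g(x)|$. Then
\[
\|g^*\|_{L^2(\calM)}\lesssim h^{(\ell-n)/2}\,\|(1+h|\omega|)^s\hat g\|_{L^2(\RR^n)}.
\]
\end{lemma}
\begin{proof}
We write $g$ as a local average of an $L^2$ function. Since $s>n/2$, there is $J\in L^2(\RR^n)$ with $\hat J=(1+|\omega|)^{-s}$. Let $\chi\neq0$ be smooth and supported in the unit ball, with $\hat\chi\ge0$; the convolution of a small even bump with itself will do. Then $\psi\triangleq\chi J\in L^2$ is supported in the unit ball. Because $1+|\omega-\zeta|\le(1+|\omega|)(1+|\zeta|)$,
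\[
\hat\psi(\omega)=(2\pi)^{-n}\int\hat\chi(\zeta)(1+|\omega-\zeta|)^{-s}d\zeta\gtrsim(1+|\omega|)^{-s}.
\]
Define $G$ by $\hat G(\omega)=\hat g(\omega)/\hat\psi(h\omega)$. Then $\|G\|_{L^2}\lesssim\|(1+h|\omega|)^s\hat g\|_{L^2}$. Moreover $g=G*h^{-n}\psi(\cdot/h)$ at every point, both sides being continuous. The Cauchy--Schwarz inequality gives
\[
g^*(\eta)^2\le h^{-n}\|\psi\|_{L^2}^2\int_{|y-\eta|\le(c+1)h}|G(y)|^2dy.
\]
Integrate over $\eta\in\calM$ and exchange the integrals. By \eqref{eq:volume}, the result is $\|g^*\|^2_{L^2(\calM)}\lesssim h^{\ell-n}\|G\|_{L^2}^2$.
\end{proof}

\subsection{Global Pointwise Rates}
\begin{theorem}\label{th:rate}
Assume (S) or (F). There is $C_0>0$, depending only on $k$, $\bar s$, and $\calM$, such that for all nonempty finite $\Xi_N\subset\calM$ and all $v\in L^2(\calM,\RR^m)$,
\[
E_N(Lv)\le C_0h^{\bar s}\|v\|_{L^2(\calM)}.
\]
\end{theorem}
\begin{proof}
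By Theorem \ref{th:dual}, and summing squares over components, it suffices to prove
\begin{equation}
\|g\|_{L^2(\calM)}\lesssim h^{\bar s}\|g\|_\sK\qquad\text{for all } g\in\sK \text{ with } g|_{\Xi_N}=0.\label{eq:zeros}
\end{equation}
Use Lemma \ref{lem:rule} with $q=2\bar s$ under (S), and with $q=\lceil s\rceil$ under (F). If $h>h_0$, then \eqref{eq:zeros} follows from \eqref{eq:eval}. Otherwise $g(\eta)=\nu_\eta g$ for every $\eta\in\calM$.

\smallskip
\noindent\underline{Case (S):} The Riesz representer of $\nu_\eta$ is $d_\eta=k_\eta-\sum a_ik_{\xi_i}$. Its $C^q(\calM)$ norm is at most $3\sup_{\xi\in\calM}\|k_\xi\|_{C^q(\calM)}<\infty$. Hence \eqref{eq:taylor} gives
\[
\|d_\eta\|_\sK^2=\nu_\eta d_\eta\lesssim h^{2\bar s}.
\]
Thus $|g(\eta)|=|\ip{g}{d_\eta}_\sK|\lesssim h^{\bar s}\|g\|_\sK$ on $\calM$, which implies \eqref{eq:zeros}.

\smallskip
\noindent\underline{Case (F):} Write $g=g_0+g_1$ with $\hat g_0=\hat g\,\mathbf 1_{\{|\omega|\le1/h\}}$. Then $g_0$ is smooth and $g_1$ is continuous. We bound $\nu_\eta g_0$ by \eqref{eq:taylor} and the chain rule, and $\nu_\eta g_1$ by using $\sum|a_i|\le2$:
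\[
|g(\eta)|\le|\nu_\eta g_0|+|\nu_\eta g_1|\lesssim h^q\sum_{|\alpha|\le q}(\partial^\alpha g_0)^*(\eta)+g_1^*(\eta).
\]
Apply Lemma \ref{lem:max} to each term on the right. With $\theta\triangleq h(1+|\omega|)$, the resulting multipliers of $\hat g$ satisfy
\begin{align*}
h^q|\omega^\alpha|(1+h|\omega|)^s&\le2^s\theta^q\le2^q\theta^s&&\text{for }|\omega|\le1/h,\\
(1+h|\omega|)^s&\le2^s\theta^s&&\text{for }|\omega|>1/h.
\end{align*}
The first line uses $\theta\le2$ and $q\ge s$. Therefore, by \eqref{eq:fourier},
\[
\|g\|_{L^2(\calM)}\lesssim h^{(\ell-n)/2}h^s\|(1+|\omega|)^s\hat g\|_{L^2}\lesssim h^{\bar s}\|g\|_\sK.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:dense}
By \eqref{eq:adjoint}, a function orthogonal to the range of $L$ vanishes on $\calM$. So the regular functions are dense in $\vK_\calM$. Since $E_N(f)\le\bar k\|f-Lv\|_\vK+E_N(Lv)$, under (S) or (F) we have $E_N(f)\to0$ as $h\to0$ for every $f\in\vK_\calM$.
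\end{remark}

\section{Nonparametric Adaptive Control and Maneuver vRKHSs}\label{sec:control}
We return to \eqref{eq:plant} and \eqref{eq:ref}, under the following standing assumptions. The matrix $B\in\RR^{n\times m}$ is nonzero, and $\Lambda$ is symmetric positive definite. The regressor $\Phi:\RR^n\to\RR^{n_\Theta}$ is continuous, and the command $r:[0,\infty)\to\RR^m$ is bounded and continuous. There are gains $K_x,K_r$ that satisfy the matching conditions
\[
A_r=A+B\Lambda K_x^T,\qquad B_r=B\Lambda K_r^T.
\]
The matrix $A_r$ is Hurwitz, and $P,Q$ are symmetric positive definite matrices with $A_r^TP+PA_r=-Q$. Put $e\triangleq x-x_r$ and $z\triangleq e^TPe$.

\begin{defn}
A \textit{deadzone function of size $\Delta>0$} is a $C^1$ function $\sigma$ on $[0,\infty)$ such that $\sigma=0$ on $[0,\Delta]$, $\sigma'>0$ on $(\Delta,\infty)$, and $\sigma(z)\to\infty$ as $z\to\infty$.
\end{defn}

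An example from \cite{boffi} is $\sigma(z)=(\sqrt z-\sqrt\Delta)_+^2$. Some nondegeneracy is necessary, since the definition quoted in \cite{wang} admits $\sigma\equiv0$, which disables adaptation. Bounded $\sigma$ are treated in Remark \ref{rem:local}.

The controller of \cite{wang} is
\begin{equation}
u=\hat K_x^Tx+\hat K_r^Tr-\hat\Theta^T\Phi(x)-\hat f_N(x),\label{eq:controller}
\end{equation}
where $\hat f_N(t)\in\vK_N$, and its learning laws are
\begin{equation}
\begin{aligned}
\dot{\hat K}_x&=-\sigma'(z)\Gamma_xxe^TPB,&
\dot{\hat K}_r&=-\sigma'(z)\Gamma_rre^TPB,\\
\dot{\hat\Theta}&=\sigma'(z)\Gamma_\Theta\Phi(x)e^TPB,&\qquad
\dot{\hat f}_N&=\sigma'(z)\Gamma_f\Pi_N(k_xB^TPe).
\end{aligned}\label{eq:laws}
\end{equation}
The matrices $\Gamma_x,\Gamma_r,\Gamma_\Theta$ are symmetric positive definite. The gain $\Gamma_f$ is a positive scalar or, more generally, a self-adjoint positive definite operator on $\vK_N$ that commutes with multiplication by $\Lambda$.

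The closed loop is a finite dimensional ODE with a continuous right hand side, so maximal solutions exist. Uniqueness is not needed. Define
\[
\beta\triangleq\frac{2\sqrt{\lambda_{\max}(P)}\,\|PB\Lambda\|}{\lambda_{\min}(Q)}.
\]

\begin{theorem}\label{th:loop}
Let $f\in\vK$, and let $\sigma$ be a deadzone function of size $\Delta$. Under the standing assumptions the following hold.
\begin{enumerate}
\item If $\sqrt\Delta>\beta E_N(f)$, then every maximal solution of the closed loop is defined and bounded on $[0,\infty)$, and $\limsup_{t\to\infty}z(t)\le\Delta$.
\item For any $\Delta>0$, the closed loop with $r\equiv0$ has an equilibrium at which $x_r=0$ and $z=\Delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\calW=\RR^{n\times m}\times\RR^{m\times m}\times\RR^{n_\Theta\times m}\times\vK_N$, with the trace inner product on matrices. For $w=(w_1,w_2,w_3,w_4)\in\calW$ set
\[
Yw=w_1^Tx+w_2^Tr-w_3^T\Phi(x)-w_4(x),\qquad
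Sw=(w_1\Lambda,w_2\Lambda,w_3\Lambda,\Lambda w_4).
\]
Then $YS=\Lambda Y$. The operators $S$ and $\Gamma=\operatorname{diag}(\Gamma_x,\Gamma_r,\Gamma_\Theta,\Gamma_f)$ are self-adjoint, positive definite, and commute. So $\Gamma^{-1}S$ is self-adjoint and positive definite. Put
\[
g=f-\Pi_Nf,\qquad
\tilde w=(\hat K_x-K_x,\ \hat K_r-K_r,\ \hat\Theta-\Theta,\ \hat f_N-\Pi_Nf).
\]
By \eqref{eq:controller}, \eqref{eq:laws}, and the matching conditions, the closed loop reads
\begin{equation}
\dot e=A_re+B\Lambda\bigl(Y\tilde w+g(x)\bigr),\qquad
\dot{\tilde w}=-\sigma'(z)\Gamma Y^*B^TPe,\label{eq:error}
\end{equation}
where $Y^*$ is the adjoint of $Y$.

(1) Let $V=\sigma(z)+\ip{S\tilde w}{\Gamma^{-1}\tilde w}_\calW$. The derivative of the second term is $-2\sigma'(z)e^TPB\Lambda Y\tilde w$, which cancels the contribution of $Y\tilde w$ to the derivative of the first. Hence
\begin{align*}
\dot V&=-\sigma'(z)\bigl(e^TQe-2e^TPB\Lambda g(x)\bigr)\\
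&\le-\sigma'(z)\,\lambda_{\min}(Q)\,|e|\left(|e|-\frac{\beta E_N(f)}{\sqrt{\lambda_{\max}(P)}}\right).
\end{align*}
Whenever $\sigma'(z)\ne0$ we have $|e|\ge\sqrt{\Delta/\lambda_{\max}(P)}$. Since $\sqrt\Delta>\beta E_N(f)$, there is a constant $a>0$ with
\begin{equation}
\dot V\le-a\,\sigma'(z).\label{eq:decay}
\end{equation}
Thus $V\le V(0)$, which bounds $e$ and $\tilde w$. The reference state $x_r$ is bounded as well, so the solution is bounded and global.

By \eqref{eq:error}, $\dot z$ is bounded, so $t\mapsto\sigma'(z(t))$ is uniformly continuous. By \eqref{eq:decay} it is integrable. A uniformly continuous integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma). Hence $\sigma'$ vanishes at every limit point of the bounded function $z(t)$, and all such points lie in $[0,\Delta]$.

(2) Since $B\Lambda\ne0$, we can scale a fixed vector to obtain $y\in\RR^m$ for which $e_0\triangleq-A_r^{-1}B\Lambda y$ satisfies $e_0^TPe_0=\Delta$. Take $x_r=0$, $x=e_0$, and
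\begin{equation}
\tilde w=\bigl(|e_0|^{-2}e_0(y-g(e_0))^T,0,0,0\bigr).\label{eq:equilibrium}
\end{equation}
Then $Y\tilde w+g(e_0)=y$ and $\sigma'(\Delta)=0$, so both right hand sides in \eqref{eq:error} vanish.
\end{proof}

\begin{remark}\label{rem:local}
In \cite[Theorem 6]{wang} the initial data are restricted, and the approximation error is measured only on a ball $|x|\le R+\sup_t|x_r(t)|$. Part (1) holds with $E_N(f)$ replaced by the supremum of $|g|$ over this ball, even for bounded $\sigma$, provided $V(0)<\sigma(\lambda_{\min}(P)R^2)$. Indeed, \eqref{eq:decay} is valid while $|e|\le R$, and $|e|\ge R$ would force $V>V(0)$. So $|e|<R$ for all time, and the rest of the proof is unchanged.
\end{remark}

We can now state the main result. Let $\calT_N(f)$ be the supremum of $\limsup_{t\to\infty}|x(t)-x_r(t)|$ over all bounded continuous commands, all initial data, and all maximal solutions.

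\begin{corollary}\label{cor:main}
Let the standing assumptions hold, and let $k$ satisfy (S) or (F). Fix $C_v,\delta>0$, and use the controller \eqref{eq:controller}, \eqref{eq:laws} with a deadzone function of size
\[
\Delta_N\triangleq(1+\delta)\bigl(\beta C_0C_vh^{\bar s}\bigr)^2.
\]
Then for every $f=Lv\in\vK_\calM$ with $\|v\|_{L^2(\calM)}\le C_v$, all closed loop solutions are global and bounded, and
\[
\calT_N(f)\sim h^{\bar s},
\]
with constants independent of $f$ and $\Xi_N$. The upper bound also holds for every size $\Delta$ with $\beta^2E_N(f)^2<\Delta\le\Delta_N$.

If the centers are quasiuniform, the controllers with size $\Delta_N$ satisfy $\calT_N(f)\sim N^{-\bar s/\ell}$. The number of centers they need to guarantee a small ultimate tracking error $\epsilon$ therefore scales as
\[
N\sim\epsilon^{-\ell/\bar s}.
\]
\end{corollary}
\begin{proof}
Theorem \ref{th:rate} gives $\sqrt{\Delta_N}>\beta E_N(f)$. For any $\Delta$ with $\sqrt\Delta>\beta E_N(f)$, the two parts of Theorem \ref{th:loop} give
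\[
\sqrt{\Delta/\lambda_{\max}(P)}\le\calT_N(f)\le\sqrt{\Delta/\lambda_{\min}(P)}.
\]
It remains to use $\sqrt{\Delta_N}\sim h^{\bar s}$ and \eqref{eq:count}.
\end{proof}

\begin{remark}
When $E_N(f)>0$, the permitted sizes include $(1+\delta)\beta^2E_N(f)^2$, the corrected form of the rule in \cite{wang}. This size gives $\calT_N(f)\sim E_N(f)$, so the method is asymptotically approximation theory optimal in the terminology of that paper. The lower bounds above concern these controllers only, and not all possible controllers.
\end{remark}

\section{Conclusions and Future Work}
For regular uncertainties, the complexity bound for maneuver spaces follows from the single inequality \eqref{eq:zeros}, together with duality and one Lyapunov computation. That inequality has a direct proof from Taylor's theorem in a chart and Plancherel's theorem in $\RR^n$. For general $f\in\vK_\calM$, Remark \ref{rem:dense} and Theorem \ref{th:loop} still give arbitrarily small ultimate errors, but the rate $h^{\bar s}$ can fail. We have not determined the best global rate on the whole of $\vK_\calM$.

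\section{Appendix: Necessity of the Two Amendments}
Nothing in this section is used in the proof of Corollary \ref{cor:main}. Take $n=2$, $m=1$, and $k(x,y)=e^{-|x-y|}$, which satisfies (F) with $s=3/2$. Let $\calM$ be a circle of radius one through the origin, so that $\bar s=1$ and the reference $x_r\equiv0$ lies in $\calM$. Let $\Xi_N$ be equally spaced, so that $h=\pi/N$, and let $\eta=\eta_N$ be the midpoint of an arc between adjacent centers. Put
\[
d=(I-\Pi_N)k_\eta\in\vK_\calM,\qquad p=\|d\|_\sK\le1.
\]
Then $(f-\Pi_Nf)(\eta)=\ip{f}{d}_\sK$ for all $f\in\sK$.

Fix a smooth function $b$ supported in $\{|x|\le1/2\}$ with $b(0)=1$. The function $b((\cdot-\eta)/h)$ vanishes on $\Xi_N$, so its inner product with $d$ is $1$. By \eqref{eq:fourier} its norm is $\lesssim h^{-1/2}$. Therefore $p\gtrsim h^{1/2}$.

Next, $d(\eta)=p^2$ and
\[
|d(x)-d(\eta)|\le p\|k_x-k_\eta\|_\sK\le p\sqrt{2|x-\eta|}.
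\]
Hence $d(x)\ge p^2/2$ for $|x-\eta|\le p^2/8$, and so $\|d\|_{L^2(\calM)}\gtrsim p^3\gtrsim h^{3/2}$.

It follows that the functionals $f\mapsto h^{-1}\ip{f}{d}_\sK$ on $\vK_\calM$ have norms $\gtrsim h^{-1/2}$. By \eqref{eq:adjoint}, so do the functionals $v\mapsto h^{-2}\ip{Lv}{d}_\sK$ on $L^2(\calM)$. Let $E_N'(f)$ be the supremum of $|f-\Pi_Nf|$ over a fixed ball about the origin that contains $\calM$. The uniform boundedness principle yields $f_1\in\vK_\calM$ and a regular $f_2$ such that
\[
E_N'(f_1)\ne O(h),\qquad E_N'(f_2)\ne O(h^2).
\]

Now take any system that satisfies the standing assumptions. By part (2) of Theorem \ref{th:loop}, a deadzone of size $\Delta$ admits an equilibrium with $|e|\sim\sqrt\Delta$. This has two consequences.
\begin{enumerate}
\item[(a)] For $f_1$, both the rule $\Delta\sim E_N'(f_1)$ of \cite{wang} and the squared rule $\Delta\sim E_N'(f_1)^2$ give $\sqrt\Delta\gtrsim E_N'(f_1)$, because $E_N'(f_1)$ is bounded. The ultimate error is not $O(h^{\bar s})$, so the regularity condition cannot be dropped.
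\item[(b)] For the regular function $f_2$, the rule of \cite{wang} gives $\sqrt\Delta\sim E_N'(f_2)^{1/2}$. This is not $O(h^{\bar s})$ either, so the unsquared rule fails even under the regularity condition.
\end{enumerate}
Neither failure is caused by unbounded initial data. In each case $\Delta\to0$ by Remark \ref{rem:dense}, so $e_0\to0$. For large $N$ we then have $|g(e_0)|\le E_N'\lesssim\sqrt\Delta$, and the parameter errors \eqref{eq:equilibrium} are bounded uniformly in $N$.

\end{document}
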